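\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\lb}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Uniqueness for the LASSO with a continuum of predictors]{On the uniqueness of the LASSO with a continuum of predictors, for all observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The LASSO can be defined for a design whose columns are indexed by a subset of $\R^d$, and it is used in this form for spike deconvolution. Generic uniqueness, which is well understood for matrices, may then fail even for Fourier designs. We prove that it holds for every design with $n$ rows of class $C^{n+1}$, once the rows are multiplied by generic exponentials: simultaneously for all observations and all tuning parameters, the minimizer is unique, has at most $n$ atoms and is non-degenerate. This covers almost every matrix, and the Gaussian kernel sampled at almost any $n$ points in any dimension, without sparsity or separation assumptions. The order $n+1$ is optimal. For merely continuous designs, uniqueness along the whole path still holds for almost every observation.
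\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem statement and main results}

Consider the linear model $y=X\beta+z$ in $\R^n$, with noise $z\sim\mathcal N(0,\sigma^2I)$. We allow the design to have one column $X(\theta)\in\R^n$ for each point $\theta$ of a closed set $\Theta\subset\R^d$. The parameter $\beta$ then belongs to the space $\mathcal M(\Theta)$ of finite signed measures, $X\beta$ stands for $\int X\,d\beta$, and the LASSO estimator with tuning parameter $\lb>0$ is
\begin{equation}\label{lasso}
\widehat\beta_\lb\ \in\ \operatorname*{argmin}_{b\in\mathcal M(\Theta)}\ \frac12\|y-Xb\|_2^2+\lb\|b\|_1,
\end{equation}
where $\|b\|_1$ is the total variation norm. When $\Theta$ has $p$ points, $X$ is an $n\times p$ matrix and \eqref{lasso} is the estimator of \cite{Tib96}. The general problem, often called the Beurling LASSO, is studied in \cite{RSSZ}, \cite{dCG} and \cite{BP}. A basic example is the location of point sources from samples of a blurred image, with
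\begin{equation}\label{gauss}
X_i(\theta)=\exp\big(-\tfrac12\|x_i-\theta\|_2^2\big),\qquad x_1,\dots,x_n\in\R^d.
\end{equation}

For matrices, Chr\'etien and Darses \cite{CD} proposed a generic condition on $X$ alone. Their theorem states that under this condition, almost surely in $y$, the solution is unique for all $\lb>0$ and has at most $n$ non-zero components. Tibshirani \cite{Tib13} obtained this conclusion for every $y$ when the columns are in general position, and Ewald and Schneider \cite{ES} found the necessary and sufficient condition on $X$. Their criterion was extended to polyhedral penalties in \cite{ST} and \cite{EDA}. In all these settings, there are only finitely many supports or faces to examine.

Much less is known for infinite $\Theta$. Some solution always has at most $n$ atoms \cite{BCD}, but uniqueness is commonly taken as a hypothesis, for instance in the analysis of algorithms \cite{FGW}. It has been proved for well separated sources \cite{CFG}, \cite{DP}, and for positive sources on the line \cite{dCG}, \cite{SRR}, with little or no noise. For low-pass Fourier data on the circle, the observations with a unique measure of minimal norm are characterized in \cite{DDF}. These conditions involve $y$ or $\beta$.

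The closest results concern the nonparametric maximum likelihood estimator of a Gaussian mixture, which is built on the kernel \eqref{gauss}. Wang \cite{Wang} proved that it is unique for almost every $(x_1,\dots,x_n)$, in every dimension. This deals with one optimization problem for each design. A dimension count of Jiang \cite{Jiang} handles many problems at once, provided that their extreme solutions have at most $n/(2d+2)$ atoms. Generic non-degeneracy of the same estimator is studied in \cite{PS} and \cite{GM}.

Our aim is to extend the theorem of \cite{CD} to a continuum of columns, with one null set of designs for all $y$ and all $\lb$. We start from an arbitrary design $W$ and \emph{tilt} its rows:
\begin{equation}\label{tilt}
X^x_i(\theta)=\rho_i(x_i)\,e^{\la x_i,\theta\ra}\,W_i(\theta),\qquad x=(x_1,\dots,x_n)\in\R^{nd},
\end{equation}
where the $\rho_i$ are positive $C^\infty$ normalizing factors. The kernel \eqref{gauss} has this form, and so do the matrices with a prescribed pattern of signs.

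The main result, Theorem \ref{main}, says that if $W$ is of class $C^{n+1}$, then for almost every $x$ the following holds: \emph{for every $y\in\R^n$ and every $\lb>0$, the problem \eqref{lasso} has a unique solution, which has at most $n$ atoms and is non-degenerate.} The required smoothness does not depend on $d$. If $W$ is only continuous, Theorem \ref{rough} gives uniqueness with the quantifiers of \cite{CD}, that is, almost surely in $y$ and for all $\lb$.

We also show that the hypotheses are needed. For every $n\ge2$, Theorem \ref{main} is false in the class $C^n$. For $n\ge4$, its uniqueness assertion is false in the class $C^{n-2}$, so that the passage from almost every $y$ to every $y$ is not a formal one. We do not know whether uniqueness alone survives in the classes $C^{n-1}$ and $C^n$. Finally, real tilts cannot be replaced by imaginary ones: uniqueness fails for an open set of Fourier frequencies.

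We claim no novelty for the principle that moving the sampling points of a Gaussian kernel breaks the ties in one given problem, for which we refer to \cite{Wang}. Our proof follows the classical scheme of parametric transversality, based on Sard's theorem \cite{Sard}. Tilts are too few to make transversality automatic, and the key step, Lemma \ref{alg}, bounds its defect by multiplying linear relations by affine functions, a device familiar from Prony's method. The counterexamples of finite smoothness adapt those of Whitney \cite{Whitney} and Grinberg \cite{Grinberg} to Sard's theorem.

\subsection{Plan of the paper}

Section \ref{opt} contains the optimality conditions and two uniqueness criteria. Both theorems are proved in Section \ref{uni}. The counterexamples are given in Section \ref{sharp}.

\subsection{Notations}

A \emph{design} is a continuous map $X:\Theta\to\R^n$ tending to $0$ at infinity. Its \emph{rows} are the functions $X_i$. In \eqref{tilt}, we always assume that $e^{R\|\theta\|_2}W(\theta)\to0$ at infinity for every $R$. These decay conditions are void for compact $\Theta$. They ensure that $x\mapsto X^x$ is smooth for the uniform norm.

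A design is \emph{of class $C^r$} if $\Theta$ is given as a finite or countable disjoint union of $C^r$ submanifolds of $\R^d$, called \emph{strata}, on each of which the design is $C^r$. No compatibility between strata is required. Thus $\Theta$ may be $\R^d$, a ball, a polytope, or a finite set, whose points are strata of dimension $0$. Derivatives in $\theta$ are taken along the strata, and tangent vectors are regarded as vectors of $\R^d$.

A solution $\sum_{j=1}^m a_j\delta_{\theta_j}$ of \eqref{lasso}, with distinct $\theta_j$ and non-zero $a_j$, is \emph{non-degenerate} if the cost has a positive definite Hessian there as a function of $(a_j,\theta_j)_{j\le m}$, each $\theta_j$ moving in its stratum. For a matrix and a solution with support $T$, this means that $X_T^tX_T$ is invertible.

For $u\in\R^n$, we set
\[
\eta_u(\theta)=\la u,X(\theta)\ra,\qquad E_u=\{\theta\in\Theta:\ |\eta_u(\theta)|=1\}.
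\]
The set $E_u$ is compact. We call $u$ \emph{admissible} if $\|\eta_u\|_\infty\le1$. Null sets are Lebesgue null sets, and $c,C$ denote positive constants when they appear in estimates.

\section{Optimality conditions}\label{opt}

We begin with the standard description of the solutions.

\begin{lemm}\label{kkt}
The problem \eqref{lasso} has a solution. All solutions have the same fit $Xb$ and the same norm $\|b\|_1\le\|y\|_2^2/(2\lb)$. A measure $b$ is a solution if and only if $u=(y-Xb)/\lb$ is admissible, $b$ is carried by $E_u$, and the measure $\eta_ub$ is non-negative.
\end{lemm}

\begin{proof}
Comparison with $b=0$ gives the bound on the norm. The cost is weak-$*$ lower semicontinuous and closed balls of $\mathcal M(\Theta)=C_0(\Theta)^*$ are weak-$*$ compact, so a solution exists. Strict convexity of the quadratic term shows that the fit is common to all solutions, and then so is the norm. Finally, $b$ is optimal if and only if $\eta_u$ is a subgradient of the norm at $b$. This means that $\|\eta_u\|_\infty\le1$ and $\int\eta_u\,db=\|b\|_1$, which is the stated condition.
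\end{proof}

We call $u$ the \emph{dual vector} of the problem. The same compactness and semicontinuity give the following stability property. If $(X,y,\lb)$ runs through a convergent sequence, with uniform convergence for $X$ and a positive limit for $\lb$, then any corresponding sequence of solutions has a subsequence converging weak-$*$ to a solution of the limit problem.

\begin{cor}\label{indep}
Let $u$ be admissible and $\lb>0$.
\begin{enumerate}
\item If the family $(X(\theta))_{\theta\in E_u}$ is linearly independent, then every problem \eqref{lasso} with dual vector $u$ has a unique solution, with at most $n$ atoms.
\item Otherwise, \eqref{lasso} has several solutions for some $y$.
\end{enumerate}
\end{cor}

\begin{proof}
In the first case $|E_u|\le n$, and a measure carried by $E_u$ is determined by its fit. In the second case, take a non-trivial relation $\sum_jc_jX(\theta_j)=0$ with distinct $\theta_j\in E_u$. Set $b=\sum_j\eta_u(\theta_j)\delta_{\theta_j}$ and $y=Xb+\lb u$. By Lemma \ref{kkt}, $b+\ep\sum_jc_j\delta_{\theta_j}$ is a solution for all small $\ep$.
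\end{proof}

The second criterion will serve for designs without smoothness. We write $\theta^{(k)}$ for the $k$-th coordinate of $\theta$.

\begin{lemm}\label{moments}
Suppose that each of the integrals $\int\theta^{(k)}X_i(\theta)\,db(\theta)$, $i\le n$, $k\le d$, takes the same value at all solutions $b$ of \eqref{lasso}. Then the solution is unique and has at most $n$ atoms.
\end{lemm}

\begin{proof}
For a solution $b$, let $N_b=\{f\in L^\infty(|b|):\int fX\,db=0\}$. If $f\in N_b$, then $(1+\ep f)b$ is a solution for small $\ep$, by Lemma \ref{kkt}. The hypothesis thus gives $\theta^{(k)}f\in N_b$ for all $k$. By iteration, $Pf\in N_b$ for every polynomial $P$. Taking the scalar product with the dual vector $u$, and using $\eta_ub=|b|$, we get $\int Pf\,d|b|=0$. Polynomials are dense in $C(E_u)$, so $f=0$.

Hence $L^\infty(|b|)$ embeds linearly in $\R^n$, and $b$ consists of at most $n$ atoms. If $b'$ and $b''$ are solutions and $b=(b'+b'')/2$, then $|b'|+|b''|=2|b|$ by Lemma \ref{kkt}. Therefore $b'-b''=fb$ with $f\in N_b=\{0\}$.
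\end{proof}

\section{Uniqueness of the LASSO estimator}\label{uni}

\subsection{The General Position Condition}

Let $X$ be of class $C^2$, let $u$ be admissible and let $\theta\in E_u$. The restriction of $\eta_u$ to the stratum of $\theta$ has an extremum at $\theta$. Its Hessian $H_u(\theta)$ is therefore a well defined semidefinite form on the tangent space. We denote its kernel by $K_u(\theta)$.

\begin{ass}[General Position Condition]\label{gp}
For every admissible $u$ and all distinct $\theta_1,\dots,\theta_m\in E_u$, the relation
\begin{equation}\label{rel}
\sum_{j=1}^m\big(c_jX(\theta_j)+DX(\theta_j)v_j\big)=0,\qquad c_j\in\R,\quad v_j\in K_u(\theta_j),
\end{equation}
holds only if all the $c_j$ and $v_j$ vanish.
\end{ass}

This condition involves neither $y$ nor $\lb$. For a matrix, all the $v_j$ are zero, and Corollary \ref{indep} shows that the condition is necessary and sufficient for uniqueness at every $y$. It is then equivalent to the criterion of \cite{ES}. In general, it does not require the Hessians $H_u(\theta)$ to be invertible.

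\begin{lemm}\label{conseq}
Under Assumption \ref{gp}, for all $y\in\R^n$ and $\lb>0$, the solution of \eqref{lasso} is unique, has at most $n$ atoms and is non-degenerate. It is a weak-$*$ continuous function of $(y,\lb)$.
\end{lemm}

\begin{proof}
Taking $v_j=0$ in \eqref{rel}, we see that Corollary \ref{indep}(1) applies. Continuity follows from uniqueness and the stability property.

Let $\sum_ja_j\delta_{\theta_j}$ be the solution and $u$ the dual vector. Since $D\eta_u(\theta_j)=0$, the second derivative of the cost in the direction $(c_j,v_j)_j$ equals
\[
\Big\|\sum_j\big(c_jX(\theta_j)+a_jDX(\theta_j)v_j\big)\Big\|_2^2-\lb\sum_ja_jH_u(\theta_j)(v_j,v_j).
\]
Each form $a_jH_u(\theta_j)$ is negative semidefinite, because $a_j\eta_u$ is maximal at $\theta_j$. The expression is thus non-negative. If it vanishes, then $v_j\in K_u(\theta_j)$ and $(c_j,a_jv_j)_j$ satisfies \eqref{rel}, so the direction is zero.
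\end{proof}

To show that Assumption \ref{gp} is generic, we need a lemma of linear algebra. Fix distinct points $\theta_1,\dots,\theta_m\in\R^d$. An element $\nu=(c_j,v_j)_{j\le m}$ of $(\R\times\R^d)^m$ has $m$ \emph{blocks} $(c_j,v_j)$. For an affine function $\psi$ on $\R^d$ with linear part $\psi'$, define
\begin{equation}\label{mult}
\psi\nu=\big(\psi(\theta_j)c_j+\psi'(v_j),\ \psi(\theta_j)v_j\big)_{j\le m}.
\end{equation}
If we write $\nu(f)=\sum_j\big(c_jf(\theta_j)+Df(\theta_j)v_j\big)$, then $(\psi\nu)(f)=\nu(\psi f)$ by the Leibniz rule.

\begin{lemm}\label{alg}
Let $N\ne\{0\}$ be a subspace of $(\R\times\R^d)^m$ in which no non-zero element has a zero block. If $m=1$, assume also that $(1,0)\notin N$. Let
\[
N_1=\{\nu\in N:\ \psi\nu\in N\text{ for every affine function }\psi\}.
\]
Then $\dim N_1<\dim N$ and $\dim N_1\le m-1$.
\end{lemm}

\begin{proof}
We first observe that if $\nu\in N_1$ has $v_1\neq0$, then $N$ contains an element with first block $(1,0)$. Indeed, take $\psi\nu$ with $\psi(\theta_1)=0$ and $\psi'(v_1)=1$.

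Let $m=1$. Every non-zero element of $N$ has $v_1\ne0$, since $(1,0)\notin N$. The observation then shows that $N_1=\{0\}$.

Let $m\ge2$ and $0\ne\nu\in N_1$. Consider any $\psi$ with $\psi(\theta_1)=0$ and $\psi'(v_1)=0$. The first block of $\psi\nu\in N$ is zero, hence $\psi\nu=0$. As $(c_2,v_2)\ne0$, formula \eqref{mult} forces $\psi(\theta_2)=0$. So every linear form vanishing at $v_1$ vanishes at $\theta_2-\theta_1$, which means that $v_1$ is a non-zero multiple of $\theta_2-\theta_1$. Thus $\nu\mapsto v_1$ maps $N_1$ injectively into a line, and $\dim N_1\le1$. Moreover, if $N_1\ne\{0\}$, the observation provides a non-zero element of $N$ with $v_1=0$, which cannot lie in $N_1$. Hence $N_1\neq N$.
\end{proof}

\subsection{Uniqueness for every observation}

We use Sard's theorem \cite{Sard} in the following form. Let $f$ be a $C^r$ map from a second countable $C^r$ manifold of dimension $k$ to $\R^l$, with $r\ge\max(1,k-l+1)$. Then the image of the set of points where $Df$ is not onto is null.

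\begin{theo}\label{main}
Let $W$ be a design with $n$ rows, of class $C^{n+1}$. For almost every $x\in\R^{nd}$, the design $X^x$ satisfies Assumption \ref{gp}. For each such $x$, for every $y\in\R^n$ and every $\lb>0$, the problem \eqref{lasso} has a unique solution $\widehat\beta_\lb$, and
\[
|\operatorname{supp}\widehat\beta_\lb|\le n.
\]
This solution is non-degenerate and depends weak-$*$ continuously on $(y,\lb)$.
\end{theo}

\begin{proof}
By Lemma \ref{conseq}, only the first assertion needs a proof. We first reduce to a minimal relation \eqref{rel}. We then express this relation as a rank deficiency in a system of equations, and finally show that $x$ is a critical value of one of countably many maps.

\subsubsection*{Reduction to a minimal relation}
Multiplying the rows by positive constants does not affect Assumption \ref{gp}, so we take $\rho_i=1$.

Suppose that $X=X^x$ violates the assumption with a vector $u$, and let $I=\{i:u_i\ne0\}$. This set is non-empty because $E_u$ is. Deleting the rows outside $I$ leaves $\eta_u$ unchanged and preserves \eqref{rel}. The remaining design depends only on $(x_i)_{i\in I}$ and is of class $C^{|I|+1}$. There are finitely many sets $I$. It is therefore enough to prove, for every $n$, that the set of $x$ admitting a violation with \emph{all $u_i\neq0$} is null.

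Fix such a pair $(x,u)$, and choose a non-trivial relation \eqref{rel} with $m$ as small as possible. Let $N$ be the space of all $\nu=(c_j,v_j)_j$ satisfying \eqref{rel} at the chosen points $\theta_1,\dots,\theta_m$. By minimality, no non-zero element of $N$ has a zero block. Also $X(\theta_1)\ne0$, since $|\eta_u(\theta_1)|=1$. Lemma \ref{alg} applies, and $e=\dim N_1$ satisfies
\begin{equation}\label{defect}
e<\dim N,\qquad e\le m-1.
\end{equation}

\subsubsection*{The contact equations}
Fix once and for all a countable family of $C^{n+1}$ local parametrizations covering the strata. Choose among them maps $\varphi_j:O_j\to\Theta$, with $O_j$ open in $\R^{d_j}$, such that $\theta_j=\varphi_j(t_j)$. Let $\ep_j=\eta_u(\theta_j)\in\{-1,1\}$ and $q=m+\sum_jd_j$. Letting now $x$, $u$ and $t=(t_1,\dots,t_m)$ vary, put
\[
F_j(x,u,t_j)=\sum_{i=1}^nu_i\,e^{\la x_i,\varphi_j(t_j)\ra}\,W_i(\varphi_j(t_j)),
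\]
and define
\[
\Phi:\R^{nd}\times\R^n\times\prod_jO_j\to\R^q,\qquad \Phi=\big(F_j-\ep_j,\ \nabla_{t_j}F_j\big)_{j\le m}.
\]
The map $\Phi$ is of class $C^n$. It depends only on $m$, the $\varphi_j$ and the $\ep_j$, so it belongs to a countable family. It vanishes at the point $P=(x,u,t)$ given by our violation.

\subsubsection*{Computation of the ranks}
Identify $\R^{d_j}$ with the tangent space at $\theta_j$ through the injective map $D\varphi_j(t_j)$. For $\nu=(c_j,v_j)_j\in\R^q$, the partial derivatives of $\la\nu,\Phi\ra$ at $P$ are
\[
\partial_{t_j}\la\nu,\Phi\ra=H_u(\theta_j)(v_j,\cdot),\qquad
\partial_{u_i}\la\nu,\Phi\ra=\nu(X_i),
\]
\[
\partial_{x_i^{(k)}}\la\nu,\Phi\ra=u_i\,\nu(\theta^{(k)}X_i).
\]
In the first formula we used $\nabla_{t_j}F_j=0$. The derivatives in $t$ and $u$ all vanish exactly when $\nu\in N$. For such a $\nu$, since no $u_i$ is zero, the derivatives in $x$ all vanish exactly when $(\psi\nu)(X)=0$ for every affine $\psi$. The operation \eqref{mult} preserves the conditions $v_j\in K_u(\theta_j)$, so this amounts to $\nu\in N_1$. By \eqref{defect},
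\begin{equation}\label{ranks}
\operatorname{rank}D\Phi(P)=q-e\ >\ q-\dim N=\operatorname{rank}D_{(u,t)}\Phi(P).
\end{equation}

\subsubsection*{Application of Sard's theorem}
Let $\Psi$ consist of $q-e$ components of $\Phi$ whose differentials at $P$ are independent. The set
\[
M=\{\Psi=0\}\cap\{D\Psi\text{ is onto}\}
\]
is a $C^n$ manifold containing $P$. By \eqref{defect}, its dimension is
\[
nd+n+\sum_jd_j-(q-e)=nd+n-m+e\le nd+n-1.
\]
Sard's theorem therefore applies to the $C^n$ projection $\pi:M\to\R^{nd}$, $(x,u,t)\mapsto x$, and the critical values of $\pi$ form a null set.

The point $P$ is critical for $\pi$. Otherwise $\ker D\Psi(P)$ would project onto $\R^{nd}$, so the range of $D_x\Psi(P)$ would lie in that of $D_{(u,t)}\Psi(P)$. The latter would then have rank $q-e$, against \eqref{ranks}.

Only countably many maps $\Psi$ can occur. All the $x$ under consideration thus lie in a countable union of null sets.
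\end{proof}

\subsection{Examples}

Let $\Theta$ be the canonical basis of $\R^p$, let $\rho_i=1$ and let $W$ be a matrix of signs. Then $x\mapsto X^x$ is a diffeomorphism onto an open orthant of $\R^{n\times p}$. Theorem \ref{main} thus contains the uniqueness for almost every matrix stated in \cite{CD} and \cite{Tib13}. The choice $\Theta=\{1,\dots,p\}\subset\R$ gives the same conclusion for $(e^{jx_i}W_{ij})_{i,j}$, with any matrix $W$ and almost every $x\in\R^n$.

Our main example with infinitely many columns is the following.

\begin{cor}\label{corgauss}
Let $n,d\ge1$, and let $X$ be the Gaussian design \eqref{gauss} on $\R^d$, on a closed ball or on a polytope. There is a null set of $(x_1,\dots,x_n)$ outside which all the following problems have at most one solution, and this solution has at most $n$ atoms:
\begin{enumerate}
\item the LASSO \eqref{lasso}, for every $y$ and every $\lb>0$;
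\item the minimization of $\|b\|_1$ subject to $Xb=y$, for every $y$;
\item the maximization of $\sum_iw_i\log(Xb)_i$ over probability measures $b$, for all positive weights $w_i$ of sum $1$.
\end{enumerate}
\end{cor}

\begin{proof}
Take $W_i(\theta)=e^{-\|\theta\|_2^2/2}$ and $\rho_i(x_i)=e^{-\|x_i\|_2^2/2}$ in Theorem \ref{main}. This gives (1) and Assumption \ref{gp}. For (2) and (3), it then suffices to show that all solutions have the same fit and are carried by one set $E_u$ with $u$ admissible.

In (2), the optimal value is a norm on the range of $X$. A supporting functional at $y$ gives an admissible $u$ with $\int\eta_u\,db=\|b\|_1$ for every solution $b$.

In (3), the fit $f=Xb$ is unique by strict concavity. Set $u_i=w_i/f_i$. Differentiating the objective from $b$ towards $\delta_\theta$ gives $0<\eta_u(\theta)\le1$, while $\int\eta_u\,db=1$.
\end{proof}

For $\Theta=\R^d$ and $w_i=1/n$, assertion (3) is the theorem of Wang \cite{Wang}.

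\subsection{Designs without smoothness}

We now let $\Theta$ be any closed set and $W$ any continuous design.

\begin{theo}\label{rough}
For every $y\in\R^n$ and almost every $x\in\R^{nd}$, the problem \eqref{lasso} with design $X^x$ has, for all $\lb>0$, a unique solution, with at most $n$ atoms. For almost every $x$, the same holds for almost every $y$, and hence almost surely in the Gaussian linear model, whatever $\beta$ is.
\end{theo}

\begin{proof}
By Lemma \ref{moments}, a unique solution has at most $n$ atoms. We first show that non-uniqueness produces two solutions whose costs have different slopes in some coordinate of $x$. We then bound the set of values of this coordinate.

\subsubsection*{Two different slopes}
Suppose that there are several solutions, and let $u$ be the dual vector. Then $u\ne0$, since otherwise $E_u$ is empty and the only solution is $0$. Let $I=\{i:u_i\neq0\}$. By Lemma \ref{kkt}, all these solutions also solve the problem restricted to the rows in $I$. We call it the $I$-problem, and write its cost as $\ell_b(x)+\lb\|b\|_1$, with
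\[
\ell_b(x)=\frac12\sum_{i\in I}\big(y_i-(X^xb)_i\big)^2.
\]
At a solution $b$ of the $I$-problem, for $i\in I$,
\[
\partial_{x_i^{(k)}}\ell_b(x)=-\lb u_i\int\big(\theta^{(k)}+\partial_k\log\rho_i(x_i)\big)X_i^x(\theta)\,db(\theta).
\]
All solutions have the same fit, and $u_i\ne0$. By Lemma \ref{moments}, for some $i\in I$ and some $k$, this derivative takes two different values on the solution set.

Given $I$, $i$, $k$, rationals $q_1<q_2$ and an integer $R\ge1$, let $B$ be the set of
\[
(x,y,\lb)\in[-R,R]^{nd}\times[-R,R]^n\times[1/R,R]
\]
such that the $I$-problem has a solution for which this derivative is at most $q_1$, and another for which it is at least $q_2$. These countably many sets cover all cases of non-uniqueness. Each is compact, by the stability property and the smoothness of $x\mapsto X^x$. So is its projection on the variables $(x,y)$.

By Fubini's theorem, both assertions now follow from this claim: when $y$ and all coordinates of $x$ except $a=x_i^{(k)}$ are fixed, the set $A$ of those $a$ for which $(x,y,\lb)\in B$ for some $\lb$ is null.

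\subsubsection*{The set $A$ is null}
Regard $\ell_b$ as a function of $a$. The solutions involved have bounded norm, so $|\ell_b''|\le C$ on $[-R,R]$ for all of them. Let $(a,\lb)$ and $(\tilde a,\tilde\lb)$ correspond to points of $B$, with $a<\tilde a$. Choose respective solutions $b$ and $\tilde b$ such that $\ell_b'(a)\le q_1$ and $\ell_{\tilde b}'(\tilde a)\ge q_2$. Each is at least as good as the other in its own problem. Adding these two inequalities gives
\[
\big(\ell_{\tilde b}(\tilde a)-\ell_{\tilde b}(a)\big)-\big(\ell_b(\tilde a)-\ell_b(a)\big)\le(\tilde\lb-\lb)\big(\|b\|_1-\|\tilde b\|_1\big).
\]
As in Minty's parametrization of monotone graphs, put $s=\lb-\|b\|_1$ and $\tilde s=\tilde\lb-\|\tilde b\|_1$. By Lemma \ref{kkt}, $s$ depends only on $(a,\lb)$, and it ranges in a bounded interval. The right-hand side above is at most $(\tilde s-s)^2/4$. By Taylor's formula, the left-hand side is at least $(q_2-q_1)(\tilde a-a)-C(\tilde a-a)^2$. If $a$ and $\tilde a$ lie in an interval $J$ of length $(q_2-q_1)/(2C)$, we obtain
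\[
|\tilde a-a|\le\frac{(\tilde s-s)^2}{2(q_2-q_1)}.
\]
Cutting the range of $s$ into $L$ equal intervals, we cover $A\cap J$ by $L$ sets of diameter $O(L^{-2})$. Letting $L\to\infty$ proves the claim.
\end{proof}

\section{Sharpness of the assumptions}\label{sharp}

\subsection{The order of smoothness}

We need functions of one variable with many critical values. For a set $A$ of positive integers, let
\[
Z_A=\Big\{\sum_{k\in A}\ep_k2^{-k}:\ \ep_k\in\{0,1\}\Big\}.
\]
If $A_1,\dots,A_l$ partition the positive integers, then $Z_{A_1}+\dots+Z_{A_l}=[0,1]$.

\begin{lemm}\label{cantor}
Let $A$ be periodic with density $\alpha>0$, and let $1<r<1/\alpha$. There is an increasing homeomorphism $g$ of $\R$, of class $C^k$ for every integer $k<r$, such that
\begin{equation}\label{flat}
c|s-s_0|^r\le|g(s)-g(s_0)|\le C|s-s_0|^r
\end{equation}
for all $s\in\R$ and all $s_0\in S:=g^{-1}(Z_A)$. The compact set $S$ may be placed in any prescribed open interval.
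\end{lemm}

\begin{proof}
Let $\Delta$ be a regularized distance to $Z_A$ \cite[Ch.~VI, Theorem~2]{Stein}. It is comparable to $\operatorname{dist}(\cdot,Z_A)$, and off $Z_A$ it is smooth with $|\Delta^{(k)}|\le C_k\Delta^{1-k}$. Set $f(a)=\int_0^a\Delta^{1/r-1}$.

By counting binary digits, the part of $Z_A$ in an interval of length $4\ell$ is covered by $C2^{j\alpha}$ intervals of length $2^{-j}\ell$, for each $j\ge0$. In particular $Z_A$ is null. Let $a_0\in Z_A$ and $\ell=|a-a_0|$. The points between $a_0$ and $a$ at distance at most $2^{-j}\ell$ from $Z_A$ have measure at most $C\ell2^{-j(1-\alpha)}$. Hence
\[
|f(a)-f(a_0)|\le C\ell^{1/r}\sum_{j\ge0}2^{-j(1/r-\alpha)}\le C\ell^{1/r}.
\]
Since $\Delta\le C\ell$ between $a_0$ and $a$, we also have $|f(a)-f(a_0)|\ge c\ell^{1/r}$. Thus $f$ is an increasing homeomorphism of $\R$, and $g=f^{-1}$ satisfies \eqref{flat}.

Off $S$ we have $g'=\Delta(g)^{1-1/r}$. Repeated differentiation gives, for $1\le k<r$,
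\[
|g^{(k)}(s)|\le C\Delta(g(s))^{1-k/r}\le C\operatorname{dist}(s,S)^{r-k}.
\]
Together with \eqref{flat}, this shows by induction on $k<r$ that $g$ is $C^k$, with $g^{(k)}=0$ on $S$. An increasing affine change of variable moves $S$ into the prescribed interval.
\end{proof}

\begin{prop}\label{counter}
In each of the following cases, there are a design $W$ with $n$ rows on a compact subset of $\R^n$ and a non-empty open set of tilts $x$ with the stated property.
\begin{enumerate}
\item For $n\ge4$: $W$ is of class $C^{n-2}$, and for each such $x$ and each $\lb>0$, the problem \eqref{lasso} has several solutions for some $y$.
\item For $n\ge2$: $W$ is of class $C^{n}$, and for each such $x$ and each $\lb>0$, the problem \eqref{lasso} has a degenerate solution for some $y$.
\end{enumerate}
\end{prop}

\begin{proof}
Both examples use the same dual vectors, which we describe first.

\subsubsection*{The dual vectors}
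Write $\theta=(s,\tau)\in\R^{n-1}\times\R$. Take $\rho_i=1$ and $W_i=e^w$ for all $i$, where $w$ is to be chosen. We parametrize the tilts by
\[
x_i=(\xi_i,\ \la\xi_i,\gamma\ra+a),\qquad \xi_i,\gamma\in\R^{n-1},\quad a\in\R.
\]
Where $\xi_1,\dots,\xi_n$ are affinely independent, $(\xi,\gamma,a)$ is a smooth system of coordinates for $x$. Define $\kappa_i=\kappa_i(\xi)$ by $\sum_i\kappa_i=1$ and $\sum_i\kappa_i\xi_i=0$, and set
\[
h_\xi(\zeta)=\sum_i\kappa_ie^{\la\xi_i,\zeta\ra},\qquad\zeta\in\R^{n-1}.
\]
Then $h_\xi(0)=1$ and $\nabla h_\xi(0)=0$. When $\xi_1,\dots,\xi_{n-1}$ is the canonical basis and $\xi_n=\mathbf 1/n$, with $\mathbf 1=(1,\dots,1)^t$, we have $\kappa=(-1,\dots,-1,n)$. The Hessian of $h_\xi$ at $0$ is then $-I+\mathbf 1\mathbf 1^t/n$, which is negative definite. So there are $\delta,c_0>0$ such that, for all $\xi$ in a non-empty open set $U$,
\begin{equation}\label{hbound}
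0<h_\xi(\zeta)\le e^{-c_0\|\zeta\|_2^2}\qquad\text{whenever }\|\zeta\|_2\le3\delta.
\end{equation}

Let $B\subset\R^{n-1}$ be the closed ball of radius $\delta$ centered at $0$. We shall take $\Theta\subset B\times[0,1]$, $\xi\in U$ and $\|\gamma\|_2<\delta/2$. Given $\theta_0=(s_0,\tau_0)\in\Theta$, put
\[
u_i=\kappa_i/X_i(\theta_0),\qquad \zeta=s-s_0+(\tau-\tau_0)\gamma,\qquad V(\theta)=w(\theta)-w(\theta_0)+a(\tau-\tau_0).
\]
Then
\begin{equation}\label{ratio}
X_i(\theta)=X_i(\theta_0)\,e^{V(\theta)+\la\xi_i,\zeta\ra},\qquad\eta_u(\theta)=e^{V(\theta)}h_\xi(\zeta).
\end{equation}
In particular $\theta_0\in E_u$. By \eqref{hbound}, $u$ is admissible as soon as
\begin{equation}\label{adm}
V(\theta)\le c_0\|\zeta\|_2^2\qquad\text{for all }\theta\in\Theta.
\end{equation}

In both cases, $g_1,\dots,g_{n-1}$ will be given by Lemma \ref{cantor} with a common exponent $r>2$, and with $S_1\times\dots\times S_{n-1}\subset B/2$. The function $G(s)=\sum_{j<n}g_j(s^{(j)})$ then satisfies
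\begin{equation}\label{Gflat}
|G(s)-G(s_0)|\le C\|s-s_0\|_2^r\qquad\text{for }s_0\in S_1\times\dots\times S_{n-1}.
\end{equation}

\subsubsection*{Failure of uniqueness}
Use the residue classes modulo $n-1$ and $r=n-3/2$. Let $\Theta=B\times\{0,1\}$ and $w(s,\tau)=-\ep\tau G(s)$, which is of class $C^{n-2}$. For any $a\in(0,\ep)$, there is $s_0\in S_1\times\dots\times S_{n-1}$ with $\ep G(s_0)=a$. With $\theta_0=(s_0,1)$ we find
\[
V(s,0)=0,\qquad V(s,1)=-\ep\big(G(s)-G(s_0)\big).
\]
As $\zeta=s-s_0$ when $\tau=1$, \eqref{Gflat} gives \eqref{adm} for a small $\ep>0$ independent of $x$. By \eqref{ratio}, the point $(s_0+\gamma,0)\in\Theta$ has the same column as $\theta_0$. Both points lie in $E_u$, and Corollary \ref{indep}(2) applies.

\subsubsection*{Failure of non-degeneracy}
Choose $r>n$ so close to $n$ that
\[
\frac{n-1}{r}+\frac1{r-1}>1.
\]
We can then partition the positive integers into non-empty periodic sets $A_1,\dots,A_n$, the first $n-1$ of density less than $1/r$ and the last of density less than $1/(r-1)$. Apply Lemma \ref{cantor} to $A_1,\dots,A_{n-1}$ with exponent $r$, and to $A_n$ with exponent $r-1$ and $S_n\subset(0,1)$. Let $\Theta=B\times[0,1]$, with its interior as one stratum, and
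\[
w(s,\tau)=-\ep\Big(\tau G(s)+\int_0^\tau g_n\Big).
\]
This function is of class $C^n$. For any $a\in(0,\ep)$, there is $\theta_0\in S_1\times\dots\times S_n$ with $a=\ep(G(s_0)+g_n(\tau_0))$, and then
\[
V(\theta)=-\ep\tau\big(G(s)-G(s_0)\big)-\ep\int_{\tau_0}^\tau\big(g_n-g_n(\tau_0)\big).
\]
By \eqref{flat}, \eqref{Gflat} and the monotonicity of $g_n$, we have $V(\theta)=O(\|\theta-\theta_0\|_2^r)$ and
\[
V(\theta)\le C\ep\big(\|\zeta\|_2^r+\|\gamma\|_2^r\,|\tau-\tau_0|^r\big)-c\,\ep|\tau-\tau_0|^r.
\]
The constants do not depend on $x$. So \eqref{adm} holds for a fixed small $\ep$ and all small $\gamma$.

By Lemma \ref{kkt}, $\delta_{\theta_0}$ is a solution for $y=X(\theta_0)+\lb u$. The point $\theta_0$ is interior to $\Theta$. Along the line $\theta=\theta_0+t(-\gamma,1)$ we have $\zeta=0$, so \eqref{ratio} gives $X(\theta)=X(\theta_0)+O(|t|^r)$. Since $r>2$, the second derivative of the cost in this direction is zero.
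\end{proof}

\subsection{Fourier designs}

The last example shows that, for infinite $\Theta$, even the most familiar analytic family of designs can fail to give generic uniqueness.

\begin{prop}
Let $k\ge1$ and $\Theta=[-\pi,\pi]$. For all $\omega\in\R^k$ close to $(1,2,\dots,k)$ and all $\lb>0$, the problem \eqref{lasso} with the $2k$ rows $\cos(\omega_l\theta)$, $\sin(\omega_l\theta)$, $l\le k$, has several solutions for some $y$.
\end{prop}

\begin{proof}
Consider $\eta(\theta)=\sum_lu_l\sin(\omega_l\theta)$. For $\omega=(1,\dots,k)$ and $u=(0,\dots,0,1)$, the function $|\eta|$ reaches its maximum $1$ on $[0,\pi]$ exactly at the points $\theta_j=(j-\frac12)\pi/k$, $j\le k$. These are non-degenerate interior critical points. For nearby $(\omega,u)$ they persist as smooth functions $\theta_j(\omega,u)$, and the maximum of $|\eta|$ on $[0,\pi]$ is attained at one of them.

At the initial point, the Jacobian of the $k$ critical values with respect to $u$ is $(\sin(l\theta_j))_{j,l}$. It is invertible, because a non-zero odd trigonometric polynomial of degree at most $k$ has at most $k-1$ zeros in $(0,\pi)$. By the implicit function theorem, for every nearby $\omega$ we can choose $u$ so that all these critical values remain equal to $\pm1$.

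As $\eta$ is odd, we get $|\eta|\le1$ on $\Theta$, with equality at the $2k$ points $\pm\theta_j$. At each of them, $\eta'(\theta)=\sum_lu_l\omega_l\cos(\omega_l\theta)$ vanishes. The corresponding $2k$ columns thus lie in a hyperplane of $\R^{2k}$, and Corollary \ref{indep}(2) applies.
\end{proof}

\end{document}
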